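\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Functions of a matrix in an arbitrary norm]{Sharp estimates of a function of a matrix\\ via the numerical range\\ in an arbitrary norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 47A12; Secondary 65F60, 47A25, 65L20, 30E10}
\keywords{matrix function, algebraic numerical range, Crouzeix's inequality, Gershgorin discs, error estimate, stability region}

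\begin{abstract}
Let $\mathbb C^n$ carry an arbitrary norm, $V(A)$ be the corresponding algebraic numerical range of a matrix $A$, and $p$ be a polynomial of degree $N\ge1$. It is proved that
\begin{equation*}
\norm{p(A)}\le50\,N^{3/4}\max_{z\in V(A)}|p(z)|,
\end{equation*}
and that the exponent $3/4$ is the best one valid for all dimensions and norms. For the maximum norm the best exponent is $1/2$. For every compact convex set $K$, the best constant in the estimate of $\norm{f(A)}$, $V(A)\subseteq K$, by the maximum of $|f|$ on the $\delta$-neighborhood of $K$ (over all dimensions and norms) is found up to an absolute factor. It is also shown that $N$ steps of a one-step method for $x'=Ax$ with step $h$ amplify errors at most $O(\sqrt N)$ times in any norm, provided that $V(hA)$ lies in a fixed compact convex subset of the stability region.
\end{abstract}

\maketitle

\section*{Introduction}
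Most algorithms for the equation $x'(t)=Ax(t)$, and for other problems that involve a matrix function $f(A)$, substitute $A$ into a polynomial or rational approximant $r$ of $f$~\cite{Higham}. Ferus, Kurbatov, and Kurbatova~\cite{FKK} found an estimate of $\norm{f(A)-r(A)}$ that is valid in every norm. Its right-hand side is again the norm of a matrix function. To reach a scalar quantity, they pass to the Euclidean norm and apply Crouzeix's inequality~\cite{Crouzeix}
\begin{equation}\label{e:Crouzeix}
\norm{f(A)}\le C\max_{z\in V(A)}|f(z)|,
\end{equation}
where $V(A)$ is the numerical range. The constant in~\eqref{e:Crouzeix} was lowered to $1+\sqrt2$ in~\cite{CP} and to the optimal value $2$ in~\cite{Jin,LoS}.

In many problems, such as Markov chains or pointwise error control for difference schemes, the natural norm is not Euclidean. The set $V(A)$ is defined for every norm, but then~\eqref{e:Crouzeix} does not hold with any absolute constant~\cite{BHSVW}. This paper determines what is true instead. None of our constants depends on the order of the matrix.

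We prove (Theorem~\ref{t:poly}) that for polynomials of degree $N\ge1$ inequality~\eqref{e:Crouzeix} holds in every operator norm with $C=50N^{3/4}$, and that this order is attained (Corollary~\ref{c:sharp}). In the maximum norm, where $V(A)$ is the convex hull of the Gershgorin discs, the exact order is $N^{1/2}$ (Theorem~\ref{t:max}).

The exponent $3/4$ has a geometric origin. Suppose that $V(A)$ lies in a compact convex set $K$ and $|f|\le1$ on the $\delta$-neighborhood $K_\delta$ of $K$. Theorem~\ref{t:exact} says that the supremum of $\norm{f(A)}$ over all such data is, up to an absolute factor,
\begin{equation*}
\inf\sum_j\sqrt{\ell_j/\delta},
\end{equation*}
where $\ell_j$ are the side lengths of a convex polygon lying between $K_{\delta/2}$ and $K_\delta$. As $\delta\to0$, this has order $\delta^{-1/2}$ if $K$ is a polygon and order $\delta^{-3/4}$ if $K$ is a disc. For $K$ with nonempty interior, it yields the critical H\"older exponent of $f$ for a norm-independent estimate of $f(A)$ (Corollary~\ref{c:Holder}).

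The closest earlier work is~\cite{BHSVW}. It contains the upper bound $1+D/(2\delta)$, where $D$ is the diameter of $K$; the same use of the Cauchy integral gives the order $N$ for polynomials. It also contains the lower bound of order $N^{1/2}$ in the maximum norm. Constants that depend on the order of the matrix are studied in~\cite{Kania,MT}. Extremal problems for a prescribed numerical range, and their connection with entire functions of exponential type, go back to~\cite{Bollobas,CDM}. When $K$ is a disc, our problem is dual to a problem on Taylor coefficients of such functions, and for this set the answer is close to the results of~\cite{BT,DS}.

As a further result we prove (Theorem~\ref{t:product} and Corollary~\ref{c:stability}) that $\norm{\varphi(A)^N}=O(\sqrt N)$ in every operator norm if $V(A)$ lies in a fixed compact convex subset of the stability region of a rational function $\varphi$. This rate is classical for half-planes and discs~\cite{BrT,LN,Spijker}. For a general convex set, the dimension-free bounds known to us are linear in $N$, and smaller powers were obtained under additional assumptions~\cite{LeS,SS}.

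Section~\ref{s:notation} collects notation and known facts, and Section~\ref{s:polygon} contains the basic inequality. Polynomials are treated in Section~\ref{s:poly}, neighborhoods of convex sets in Sections~\ref{s:exact} and~\ref{s:exponents}, and the maximum norm in Section~\ref{s:max}. Sections~\ref{s:stability} and~\ref{s:approx} are devoted to stability and to approximation of matrix functions.

\section{Notation and known facts}\label{s:notation}
We fix a norm on $\mathbb C^n$ and give $\mathbb C^{n\times n}$ the induced operator norm. The identity matrix is $\mathbf1$, and $R_\lambda=(\lambda\mathbf1-A)^{-1}$. The (\emph{algebraic}) \emph{numerical range} of $A$ is
\begin{equation*}
V(A)=\{\,\xi(A):\ \norm\xi=\xi(\mathbf1)=1\,\},
\end{equation*}
where $\xi$ runs over linear functionals on $\mathbb C^{n\times n}$. This set is compact and convex and contains the spectrum~\cite{BD}. For the Euclidean norm it is the usual numerical range. For the maximum norm it is the convex hull of the row Gershgorin discs, see~\cite{BHSVW}.

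The letter $K$ always denotes a nonempty compact convex subset of $\mathbb C$, $D$ is its diameter, $K_\delta$ is its closed $\delta$-neighborhood, and
\begin{equation*}
h_K(\zeta)=\max_{z\in K}\Real(\zeta z).
\end{equation*}
A function is called \emph{analytic on} a compact set $E$ if it is analytic in a neighborhood of $E$; we write $\norm f_E=\max_E|f|$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless the contrary is stated.

\begin{proposition}[{\rm\cite[\S~3]{BD}}]\label{p:exp}
The inclusion $V(A)\subseteq K$ is equivalent to
\begin{equation}\label{e:exp}
\norm{e^{\zeta A}}\le e^{h_K(\zeta)},\qquad\zeta\in\mathbb C.
\end{equation}
\end{proposition}

If $V(A)$ is a point, then~\eqref{e:exp} and Liouville's theorem show that $A$ is a multiple of $\mathbf1$. All our estimates are trivial in this case, so from now on $D>0$.

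Let $\psi$ map $\{|w|>1\}$ conformally onto $\mathbb C\setminus K$ with $\psi(\infty)=\infty$. The \emph{Green function} $g$ equals $\ln|\psi^{-1}|$ outside $K$ and zero on $K$. We denote by $\Gamma_N$ the image of the circle $|w|=1+1/N$ under $\psi$.

\begin{proposition}[{\rm\cite[\S~2.2]{Pommerenke}, \cite[ch.~4, 5]{Ransford}}]\label{p:conformal}
\noindent\begin{itemize}
\item[{\rm(a)}] The functions
\begin{equation*}
H(w)=1+\frac{w\psi''(w)}{\psi'(w)}\qquad\text{and}\qquad\frac{\psi(w)-z}{w\psi'(w)},\quad z\in K,
\end{equation*}
have positive real parts for $|w|>1$ and equal $1$ at infinity. In particular, $\Gamma_N$ is a strictly convex curve.
\item[{\rm(b)}] The function $g$ is subharmonic in $\mathbb C$, and it does not increase when $K$ is enlarged.
\item[{\rm(c)}] If $p$ is a polynomial of degree $\le N$, then $|p|\le e\norm p_K$ on and inside $\Gamma_N$.
\end{itemize}
\end{proposition}

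\begin{proposition}[{\rm\cite[Theorem 1]{Balister}}]\label{p:RS}
The Rudin--Shapiro polynomials $q_m(z)=\sum_{k=0}^{m-1}\varepsilon_kz^k$, $m\in\mathbb N$, have coefficients $\varepsilon_k=\pm1$ and satisfy $|q_m|\le\sqrt{6m}$ on the unit circle. Hence
\begin{equation*}
|q_m(z)|\le\sqrt{6m}\,\max(1,|z|)^{m-1},\qquad z\in\mathbb C.
\end{equation*}
\end{proposition}

\section{Integration along a polygon}\label{s:polygon}
The norm of the resolvent can be large along a whole contour, but a fixed linear functional of the resolvent cannot be large along a whole straight line. This consequence of Plancherel's theorem is familiar in semigroup theory, see, e.g.,~\cite{BGT}. We apply it to each side of a polygon.

\begin{proposition}\label{p:polygon}
Let $V(A)\subseteq K$, and let $K$ lie in the interior of a closed convex polygon $P$. Let $\ell_j$ be the length of the $j$-th side of $P$, and $d_j$ be the distance from $K$ to the line containing this side. Then for every $f$ analytic on $P$,
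\begin{equation*}
\norm{f(A)}\le\frac1{2\sqrt\pi}\sum_j\sqrt{\frac{\ell_j}{d_j}}\;\norm f_P.
\end{equation*}
\end{proposition}
\begin{proof}
Let $\xi$ be a functional of norm one and $\nu$ be the outer unit normal to the $j$-th side. The line containing this side consists of the points $\lambda=\nu\bigl(h_K(\bar\nu)+d_j+iy\bigr)$, $y\in\mathbb R$. At these points
\begin{equation*}
\xi(R_\lambda)=\bar\nu\int_0^\infty e^{-iyt}\,e^{-t(h_K(\bar\nu)+d_j)}\,\xi(e^{t\bar\nu A})\,dt.
\end{equation*}
By~\eqref{e:exp}, the modulus of the integrand is at most $e^{-d_jt}$. Plancherel's theorem gives $\int_{\mathbb R}|\xi(R_\lambda)|^2\,dy\le\pi/d_j$. Therefore the integral of $|\xi(R_\lambda)|$ over the side is at most $\sqrt{\pi\ell_j/d_j}$. We insert this into
\begin{equation*}
\xi\bigl(f(A)\bigr)=\frac1{2\pi i}\int_{\partial P}f(\lambda)\,\xi(R_\lambda)\,d\lambda
\end{equation*}
and take the supremum over $\xi$.
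\end{proof}

\section{The estimate for polynomials}\label{s:poly}
In this section we inscribe a suitable polygon in $\Gamma_N$. The idea of dividing a convex curve into arcs that are both short and almost straight is taken from Dudley~\cite{Dudley}. Here length has to be measured in the conformal parameter, because the distance from $\Gamma_N$ to $K$ can vary greatly along the curve.

\begin{theorem}\label{t:poly}
For any norm on $\mathbb C^n$, any $A\in\mathbb C^{n\times n}$, and any polynomial $p$ of degree $\le N$, where $N\ge1$,
\begin{equation*}
\norm{p(A)}\le50\,N^{3/4}\,\norm p_{V(A)}.
\end{equation*}
\end{theorem}
\begin{proof}
Let $K=V(A)$. We parametrize $\Gamma_N$ by $\lambda(t)=\psi(w)$, where $w=(1+1/N)e^{it}$, and write
\begin{equation*}
w\psi'(w)=\rho(t)e^{i\theta(t)}.
\end{equation*}
Then $\rho=|\lambda'|$, and $e^{i\theta}$ is the outer normal. Differentiation gives
\begin{equation*}
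\theta'=\Real H(w),\qquad(\ln\rho)'=-\Imag H(w).
\end{equation*}
Since $\Real H>0$, we have $H(w)=1+\sum_{k\ge1}c_kw^{-k}$ with $|c_k|\le2$. Hence $\int_0^{2\pi}\Real H\,dt=2\pi$ and
\begin{equation*}
\frac1{2\pi}\int_0^{2\pi}(\Imag H)^2\,dt=\frac12\sum_{k\ge1}|c_k|^2\Bigl(1+\frac1N\Bigr)^{-2k}\le N.
\end{equation*}
Thus the integral of the function $2\sqrt N(1+\Real H)+|\Imag H|$ over $[0,2\pi]$ is at most $10\pi\sqrt N$. We divide $[0,2\pi]$ into $m\le33\sqrt N$ intervals $I_j$ on each of which the integral of this function is at most $1$. Let $\tau_j$ be the length of $I_j$ and $\Delta_j$ be the increment of $\theta$ on $I_j$. Then
\begin{equation*}
\tau_j+\Delta_j\le\frac1{2\sqrt N},\qquad\tau_j\Delta_j\le\frac1{16N},\qquad\max_{I_j}\rho\le e\min_{I_j}\rho.
\end{equation*}

Let $P$ be the convex polygon whose sides are the chords of the arcs $\lambda(I_j)$. The outer normal to the $j$-th side is $e^{i\theta(t_j)}$ for some $t_j\in I_j$. The length of the arc, and therefore $\ell_j$, is at most $e\rho(t_j)\tau_j$. The distance between the chord and the parallel tangent at $\lambda(t_j)$ is at most $e\rho(t_j)\tau_j\Delta_j$.

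On the other hand, Harnack's inequality for the second function in Proposition~\ref{p:conformal}(a) gives
\begin{equation*}
\Real\bigl[e^{-i\theta(t)}(\lambda(t)-z)\bigr]=\rho(t)\Real\frac{\psi(w)-z}{w\psi'(w)}\ge\frac{\rho(t)}{2N+1},\qquad z\in K.
\end{equation*}
Hence $K$ lies on the inner side of the line containing the $j$-th chord, at the distance
\begin{equation*}
d_j\ge\rho(t_j)\Bigl(\frac1{3N}-\frac e{16N}\Bigr)\ge\frac{\rho(t_j)}{7N}.
\end{equation*}
So $K$ is in the interior of $P$, and $\ell_j/d_j\le7eN\tau_j$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\sum_j\sqrt{\ell_j/d_j}\le\sqrt{7eN}\,\sqrt{2\pi m}\le\sqrt{462\pi e}\;N^{3/4}.
\end{equation*}
Propositions~\ref{p:polygon} and~\ref{p:conformal}(c) now give the estimate with the constant $\frac e2\sqrt{462e}<50$.
\end{proof}

\section{The exact order for every convex set}\label{s:exact}
For $\delta>0$ we denote by $\gamma(K,\delta)$ the least constant such that
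\begin{equation*}
\norm{f(A)}\le\gamma(K,\delta)\,\norm f_{K_\delta}
\end{equation*}
for all $n$, all norms on $\mathbb C^n$, all $A$ with $V(A)\subseteq K$, and all $f$ analytic on $K_\delta$. Clearly, $\gamma(K,\delta)\ge1$. We also put
\begin{equation*}
\Lambda(K,\delta)=\inf_P\sum_j\sqrt{\ell_j/\delta},
\end{equation*}
where $P$ runs over convex polygons with $K_{\delta/2}\subseteq P\subseteq K_\delta$, and $\ell_j$ are the lengths of the sides of $P$.

\begin{theorem}\label{t:exact}
There is an absolute constant $c>0$ such that for every compact convex set $K$ and every $\delta>0$,
\begin{equation*}
c\,\Lambda(K,\delta)\le\gamma(K,\delta)\le\frac1{\sqrt{2\pi}}\,\Lambda(K,\delta).
\end{equation*}
The lower estimate holds even if only diagonal matrices are admitted.
\end{theorem}

The norms for the lower estimate come from a finite-dimensional version of the construction in~\cite{Bollobas,CDM}.

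\begin{proposition}\label{p:model}
Let $z_1,\dots,z_n\in K$ be distinct. We equip $\mathbb C^n$ with the norm
\begin{equation*}
\norm x=\sup_{\zeta\in\mathbb C}e^{-h_K(\zeta)}\Bigl|\sum_{k=1}^nx_ke^{\zeta z_k}\Bigr|.
\end{equation*}
Then $A=\diag(z_1,\dots,z_n)$ satisfies $V(A)\subseteq K$, and
\begin{equation*}
\Bigl|\sum_{k=1}^nx_kf(z_k)\Bigr|\le\norm{f(A)}\,\norm x.
\end{equation*}
\end{proposition}
\begin{proof}
The supremum is finite because $z_k\in K$, and it is a norm because the exponentials are linearly independent. The matrix $e^{\omega A}$ replaces $\zeta$ by $\zeta+\omega$ in the exponential sum. Since $h_K(\zeta+\omega)\le h_K(\zeta)+h_K(\omega)$, we obtain~\eqref{e:exp}. For the last inequality, take $\zeta=0$ in the definition of $\norm{f(A)x}$.
\end{proof}

We shall place one Rudin--Shapiro polynomial on each almost straight piece of $\partial K$. Blocks of Rudin--Shapiro signs were used in a similar spirit, as Taylor coefficients of entire functions, by Drasin and Saksman~\cite{DS}.

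\begin{proof}[Proof of Theorem~\ref{t:exact}]
The upper estimate is Proposition~\ref{p:polygon} with $d_j\ge\delta/2$. For the lower one we rescale so that $\delta=1$.

\emph{Step 1: a chain of chords.} The \emph{deviation} of an arc is the largest distance from its points to its chord. We call an arc \emph{monotone} in a given orthogonal coordinate system if both coordinates are monotone along it. Such an arc lies in the coordinate rectangle that has the chord as a diagonal. Therefore
\begin{equation}\label{e:rectangle}
\parbox{0.8\textwidth}{along a monotone arc of deviation $\eta$, each coordinate changes by at least $\eta$.}
\end{equation}
In any orthogonal coordinate system, $\partial K$ splits into at most four monotone arcs. If $K$ is a segment, we regard $\partial K$ as this segment traversed twice.

We take such a splitting for the standard coordinates. On each of its arcs we start from the initial point and repeatedly cut off the shortest piece of deviation $1/8$, as long as this is possible. The deviation depends continuously on the endpoint, so the remaining piece has deviation less than $1/8$. By~\eqref{e:rectangle}, all chords except the last one on each arc have length at least $1/8$. In particular, the process is finite.

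Let $Q$ be the convex hull of all division points. Its boundary consists of the chords, and $Q\subseteq K\subseteq Q_{1/8}$. Let $\Pi$ be a square inscribed in the unit circle. It contains the disc $|z|\le5/8$, so the polygon $P=Q+\Pi$ lies between $K_{1/2}$ and $K_1$. The sides of $P$ are composed of translates of the chords and of the four sides of $\Pi$. Since the square root is subadditive,
\begin{equation}\label{e:chords}
\Lambda(K,1)\le5+\sum_{\text{all chords}}\sqrt{\text{length}}.
\end{equation}

We discard the chords shorter than $1/8$ and keep only the monotone arc that makes the largest contribution to the remaining sum. Let $[a_{j-1},a_j]$, $j=1,\dots,m$, be its chords, $\ell_j\ge1/8$ be their lengths, and $S=\sum_{j}\sqrt{\ell_j}$. Then $\Lambda(K,1)\le4S+7$. Since $\gamma\ge1$, it suffices to prove that $\gamma(K,1)\ge cS$, and we may assume that $m\ge1$.

\emph{Step 2: the vector.} We put
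\begin{equation*}
m_j=\lceil\ell_j\rceil,\qquad\tau_j=\frac{a_j-a_{j-1}}{2m_j},\qquad\text{so that}\quad\frac1{16}\le|\tau_j|\le\frac12.
\end{equation*}
Let $z_1,\dots,z_n$ be the points $a_{j-1}+k\tau_j$, $0\le k<2m_j$, $1\le j\le m$, numbered along the chain. The chain is monotone, so the distance between two of its points is at least $1/\sqrt2$ times the length of the part between them. Hence
\begin{equation}\label{e:separation}
|z_k-z_l|\ge|k-l|/23.
\end{equation}
We define $x\in\mathbb R^n$ by
\begin{equation*}
\sum_{k=1}^nx_ke^{\zeta z_k}=\sum_{j=1}^m\Phi_j(\zeta),\qquad
\Phi_j(\zeta)=\frac{e^{\zeta a_{j-1}}}{\sqrt{m_j}}\,(1-e^{\zeta\tau_j})\,q_{m_j}(e^{2\zeta\tau_j}).
\end{equation*}
The $2m_j$ coefficients of $\Phi_j$ are $\pm m_j^{-1/2}$. Thus
\begin{equation}\label{e:mass}
\sum_k|x_k|=2\sum_j\sqrt{m_j}\ge2S.
\end{equation}

We claim that $\norm x\le C$ in the norm of Proposition~\ref{p:model}. Note that $\Phi_j(0)=0$, and fix $\zeta\ne0$. We put
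\begin{equation*}
y(z)=\frac{h_K(\zeta)-\Real(\zeta z)}{|\zeta|},\qquad y_j=\min\{y(a_{j-1}),y(a_j)\}\ge0.
\end{equation*}
Proposition~\ref{p:RS} and the inequality $|1-e^u|\le\min(2,|u|)\max(1,|e^u|)$ give
\begin{equation}\label{e:Phi}
e^{-h_K(\zeta)}|\Phi_j(\zeta)|\le2\sqrt6\,\min(1,|\zeta|)\,e^{-|\zeta|y_j}.
\end{equation}
Now we split $\partial K$ into at most four arcs that are monotone in an orthogonal system with $y$ as one of the coordinates. We set aside $j=m$ and the at most four indices $j$ for which the arc from $a_{j-1}$ to $a_j$ has a new division point in its interior. The other arcs have deviation $1/8$ and fall into at most four groups, according to the monotone arc containing them. By~\eqref{e:rectangle}, the numbers $y_j$ within one group are at least $1/8$ apart. Therefore
\begin{equation*}
\sum_je^{-|\zeta|y_j}\le5+\frac4{1-e^{-|\zeta|/8}}\le9+\frac{32}{|\zeta|}.
\end{equation*}
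Together with~\eqref{e:Phi}, this proves the claim.

\emph{Step 3: the function.} Since $z_k\in\partial Q$, there is a number $\nu_k$, $|\nu_k|=1$, such that $\Real\bar\nu_k(z-z_k)\le0$ on $Q$. We fix an absolute integer $\beta\ge2$ so large that $\sum_{k\ge1}(1+k^2/46^2)^{-\beta/2}\le1/4$, and put
\begin{equation*}
u_k(z)=\Bigl(\frac{2\nu_k}{z_k+2\nu_k-z}\Bigr)^\beta,\qquad f=\sum_{k=1}^n(\sign x_k)\,u_k.
\end{equation*}
For $z\in Q$ we have $|z_k+2\nu_k-z|^2\ge4+|z-z_k|^2$. By~\eqref{e:separation},
\begin{equation*}
u_k(z_k)=1,\qquad|u_k(z_l)|\le\bigl(1+(k-l)^2/46^2\bigr)^{-\beta/2}.
\end{equation*}
Hence $|f(z_l)-\sign x_l|\le1/2$, and~\eqref{e:mass} gives $\Real\sum_lx_lf(z_l)\ge S$.

Let $z\in K_1\subseteq Q_{9/8}$. Then $\Real\bar\nu_k(z-z_k)\le9/8$, so
\begin{equation*}
|z_k+2\nu_k-z|\ge\max\bigl\{\tfrac78,\ |z-z_k|-2\bigr\}\ge\tfrac15\bigl(1+|z-z_k|\bigr).
\end{equation*}
In particular, $f$ is analytic on $K_1$. If $z_l$ is the node nearest to $z$, then $|z-z_k|\ge|z_k-z_l|/2\ge|k-l|/46$. Therefore
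\begin{equation*}
|f(z)|\le10^\beta\sum_k\bigl(1+|k-l|/46\bigr)^{-\beta}\le C.
\end{equation*}
By Proposition~\ref{p:model} and Step 2, $\norm{f(A)}\ge cS$, whereas $\norm f_{K_1}\le C$.
\end{proof}

\section{The critical exponents}\label{s:exponents}
We now evaluate $\Lambda$ in the extreme cases and draw consequences.

\begin{corollary}\label{c:range}
For all $K$ and $\delta>0$,
\begin{equation*}
c\,(1+D/\delta)^{1/2}\le\gamma(K,\delta)\le C\,(1+D/\delta)^{3/4}.
\end{equation*}
\end{corollary}
\begin{proof}
Let $\delta=1$. Every admissible polygon has perimeter at least $2(D+1)$, which gives the lower estimate. For the upper one we use~\eqref{e:chords}. An arc of length $s$ along which the tangent turns by $\Delta$ has deviation at most $s\Delta$. The lengths of our arcs sum to at most $\pi D$, and the turning angles sum to at most $2\pi$. Hence $\sum\sqrt{s\Delta}\le\pi\sqrt{2D}$, and there are at most $4+4\pi\sqrt D$ chords. Their total length is at most $\pi D$, so the Cauchy--Schwarz inequality completes the proof.
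\end{proof}

\begin{example}\label{ex:polygon}
Let $K$ be a polygon with $m$ vertices ($m=2$ for a segment). The choice $P=K+\delta\Pi$ gives $\Lambda(K,\delta)\le5+\sqrt{\pi mD/\delta}$. Thus $\gamma(K,\delta)$ has exact order $\delta^{-1/2}$ as $\delta\to0$.
\end{example}

\begin{example}\label{ex:disc}
Let $K$ be the closed unit disc and $\delta\le1$. The sides of an admissible polygon lie in the annulus $1\le|z|\le1+\delta$. So $\ell_j\le\sqrt{12\delta}$, while $\sum\ell_j\ge2\pi$. Hence $\Lambda(K,\delta)\ge2\pi\,12^{-1/4}\delta^{-3/4}$, and $\gamma(K,\delta)$ has exact order $\delta^{-3/4}$.
\end{example}

\begin{corollary}\label{c:sharp}
Let $K$ be the closed unit disc. For every $N\ge1$ there exist $n$, a norm on $\mathbb C^n$, a diagonal matrix $A$ with $V(A)\subseteq K$, and a polynomial $p\ne0$ of degree $\le N$ such that
\begin{equation*}
\norm{p(A)}\ge c\,N^{3/4}\,\norm p_K.
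\end{equation*}
\end{corollary}
\begin{proof}
Let $B$ be a large absolute constant. For $N<B$ we take $p=1$. For $N\ge B$ we put $\delta=B/N$. By Theorem~\ref{t:exact} and Example~\ref{ex:disc}, there are a norm, a diagonal $A$ with $V(A)\subseteq K$, and a function $f(z)=\sum f_kz^k$ such that $\norm f_{K_\delta}=1$ and $\norm{f(A)}\ge c\,\delta^{-3/4}$. Following Babenko~\cite{Babenko}, we set
\begin{equation*}
\varrho=\frac{1+\delta/2}{1+\delta}\le1-\frac\delta4,\qquad p(z)=\sum_{k<N}\bigl(1-\varrho^{2(N-k)}\bigr)f_kz^k.
\end{equation*}
Then
\begin{equation*}
f(z)-p(z)=\varrho^N\sum_{k\ge0}\varrho^{|k-N|}f_k\,(z/\varrho)^k.
\end{equation*}
For $|z|=1+\delta/2$ the last sum is the convolution of $f((1+\delta)e^{it})$ with the Poisson kernel multiplied by $e^{iNt}$, so its modulus is at most $1$. Thus $\norm{f-p}_{K_{\delta/2}}\le e^{-B/4}$ and $\norm p_K\le2$. By Corollary~\ref{c:range},
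\begin{equation*}
\norm{p(A)}\ge\bigl(c-Ce^{-B/4}\bigr)(N/B)^{3/4},
\end{equation*}
with $c$ and $C$ independent of $B$. We choose $B$ so that the first factor is positive.
\end{proof}

For $0<\alpha\le1$ we put
\begin{equation*}
\norm f_{K,\alpha}=\norm f_K+\sup_{\substack{z,z'\in K\\z\ne z'}}\frac{|f(z)-f(z')|}{|z-z'|^\alpha},
\qquad\alpha(K)=\limsup_{\delta\to0}\frac{\ln\Lambda(K,\delta)}{\ln(1/\delta)}.
\end{equation*}
We have seen that $1/2\le\alpha(K)\le3/4$, with the endpoints attained by polygons and discs.

\begin{corollary}\label{c:Holder}
Let $K$ have nonempty interior. If $\alpha(K)<\alpha\le1$, in particular if $3/4<\alpha\le1$, then
\begin{equation*}
\norm{f(A)}\le C_{K,\alpha}\norm f_{K,\alpha}
\end{equation*}
for all $n$, all norms, all $A$ with $V(A)\subseteq K$, and all $f$ analytic on $K$. If $0<\alpha<\alpha(K)$, then no such constant $C_{K,\alpha}$ exists.
\end{corollary}
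\begin{proof}
We may assume that $K$ contains a disc $|z|\le\rho$. Let $\delta_k=2^{-k}\rho$ and $f_k(z)=f((1-2^{-k})z)$, $k\ge0$. By convexity, $(1-2^{-k})K_{\delta_k}\subseteq K$. Hence for $k\ge1$ the difference $f_k-f_{k-1}$ is analytic on $K_{\delta_k}$ and is bounded there by $(2^{1-k}D)^\alpha\norm f_{K,\alpha}$. If $\alpha>\alpha(K)$, then $\sum_k2^{-k\alpha}\Lambda(K,\delta_k)<\infty$. We apply Theorem~\ref{t:exact} to the terms of the series $f(A)=f(0)\mathbf1+\sum_{k\ge1}(f_k-f_{k-1})(A)$.

Conversely, let $\delta\le1$ and $\norm f_{K_\delta}\le1$. Then $\norm{f'}_K\le1/\delta$, so $\norm f_{K,\alpha}\le3\delta^{-\alpha}$. If the estimate holds, then $\gamma(K,\delta)\le3C_{K,\alpha}\delta^{-\alpha}$, and Theorem~\ref{t:exact} gives $\alpha(K)\le\alpha$.
\end{proof}

\section{The maximum norm}\label{s:max}
In the maximum norm, a maximum principle replaces Plancherel's theorem, and the curvature of $\partial K$ causes no loss. For $A=(a_{jl})$ we put $r_j=\sum_{l\ne j}|a_{jl}|$.

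\begin{theorem}\label{t:max}
Let $K$ be the convex hull of the Gershgorin discs $|z-a_{jj}|\le r_j$. Then for any polynomial $p$ of degree $\le N$, where $N\ge1$,
\begin{equation*}
\norm{p(A)}_{\infty\to\infty}\le C\sqrt N\,\norm p_K.
\end{equation*}
\end{theorem}

\begin{remark}
The order $\sqrt N$ is attained by the nilpotent Jordan block of order $N+1$ and $p=q_{N+1}$, see~\cite[Theorem 4.3]{BHSVW}. By transposition, the theorem also holds for the $\ell_1$-norm and the column discs.
\end{remark}

\begin{proof}
We normalize $D=1$ and denote by $\rho_j>r_j$ the distance from $a_{jj}$ to $\Gamma_N$. The symbols $L^1$ and $L^2$ refer to arc length on $\Gamma_N$.

\emph{Step 1: geometric estimates.} The set $K$ lies in the disc $|z-a_{jj}|\le1$ and contains a segment of length $1/2$ with the endpoint $a_{jj}$. The Green function $g_0$ of $[-1,1]$ satisfies $\cosh g_0(z)=\frac12(|z-1|+|z+1|)\le1+|z-1|$, whence $g_0(z)\le\sqrt{2|z-1|}$. By Proposition~\ref{p:conformal}(b),
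\begin{equation*}
\ln|z-a_{jj}|\le g(z)\le\sqrt{8|z-a_{jj}|}.
\end{equation*}
In particular, $\Gamma_N$ lies in the disc $|z-a_{jj}|\le2$.

Let $\mu(t)$ be the maximum of $g$ on the circle $|z-a_{jj}|=t$. It is a convex function of $\ln t$, and
\begin{equation*}
\mu(r_j)=0,\qquad\mu(\rho_j)\ge\ln(1+1/N)\ge\frac1{2N},\qquad\mu(t)\le\sqrt{8t}.
\end{equation*}
If $r_j>\rho_j/2$, then convexity between $r_j$ and $2\rho_j$ gives
\begin{equation*}
\frac1{2N}\le4\sqrt{\rho_j}\,\frac{\ln(\rho_j/r_j)}{\ln2}\le\frac8{\ln2}\cdot\frac{\rho_j-r_j}{\sqrt{\rho_j}}.
\end{equation*}
If $r_j\le\rho_j/2$, then $\rho_j-r_j\ge\rho_j/2$ and $\sqrt{8\rho_j}\ge1/(2N)$. In both cases
\begin{equation}\label{e:gap}
\rho_j-r_j\ge\frac{\sqrt{\rho_j}}{24N},\qquad\text{and so}\qquad(24N)^{-2}\le\rho_j\le2.
\end{equation}
The part of a convex curve inside a disc of radius $t$ has length at most $2\pi t$. Integrating over $t$, we obtain
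\begin{equation}\label{e:kernels}
\int_{\Gamma_N}\frac{|d\lambda|}{|\lambda-a_{jj}|^2}\le\frac{4\pi}{\rho_j},\qquad
\int_{\Gamma_N}\frac{|d\lambda|}{|\lambda-a_{jj}|}\le2\pi\ln\frac{2e}{\rho_j}\le C\ln(2N).
\end{equation}

\emph{Step 2: an $L^2$ estimate.} Let $\norm x_\infty\le1$ and $J_k=\{j:\rho_j>2^{1-k}\}$. By~\eqref{e:gap}, $J_0$ is empty, and $J_{k_1}$ contains all indices for some $k_1\le C\ln(2N)$. For $\lambda\in\Gamma_N$ we define $y=y^{(k)}(\lambda)\in\mathbb C^n$ by
\begin{equation}\label{e:system}
(\lambda-a_{jj})y_j=x_j+\sum_{l\ne j}a_{jl}y_l,\quad j\in J_k;\qquad y_j=0,\quad j\notin J_k.
\end{equation}
By Gershgorin's theorem, the spectrum of every principal submatrix of $A$ lies in $K$. Hence $y^{(k)}$ is well defined and $\int_{\Gamma_N}y_j\,d\lambda=2\pi ix_j$ for $j\in J_k$. Moreover, $y^{(0)}=0$ and $y^{(k_1)}=R_\lambda x$.

Suppose that $J_k$ is nonempty, and choose $j\in J_k$ with the largest $\norm{y_j}_{L^2}$. Let $\nu$ be the outer unit normal to $\Gamma_N$, so that $d\lambda=i\nu\,|d\lambda|$. The convex curve $\Gamma_N$ encloses the disc $|z-a_{jj}|<\rho_j$, and therefore $\Real\bar\nu(\lambda-a_{jj})\ge\rho_j$. We multiply~\eqref{e:system} by $\bar\nu\bar y_j$, integrate with respect to arc length, and take real parts:
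\begin{equation*}
\rho_j\norm{y_j}_{L^2}^2\le2\pi|x_j|^2+r_j\norm{y_j}_{L^2}^2.
\end{equation*}
By~\eqref{e:gap} and the definition of $J_k$,
\begin{equation}\label{e:L2}
\max_l\norm{y_l^{(k)}}_{L^2}\le C\,2^{k/4}\sqrt N.
\end{equation}

\emph{Step 3: an $L^1$ estimate.} Let $u=y^{(k)}-y^{(k-1)}$. For $j\in J_{k-1}$ we have $(\lambda-a_{jj})u_j=\sum_{l\ne j}a_{jl}u_l$, and so $\rho_j\norm{u_j}_{L^1}\le r_j\max_l\norm{u_l}_{L^1}$. Since $r_j<\rho_j$, the maximum of $\norm{u_l}_{L^1}$ is either zero or attained at some $j\in J_k\setminus J_{k-1}$. For such $j$ we have $u_j=y_j^{(k)}$ and $r_j<\rho_j\le2^{2-k}$. We divide~\eqref{e:system} by $\lambda-a_{jj}$ and use~\eqref{e:kernels} and~\eqref{e:L2}:
\begin{align*}
\norm{u_j}_{L^1}&\le C\ln(2N)+r_j\sqrt{4\pi/\rho_j}\,\max_l\norm{y_l^{(k)}}_{L^2}\\
&\le C\ln(2N)+C\,2^{-k/4}\sqrt N.
\end{align*}
Summation over $1\le k\le k_1$ shows that every coordinate of $R_\lambda x$ has $L^1$-norm at most $C\ln^2(2N)+C\sqrt N\le C\sqrt N$. The Cauchy formula for $p(A)x$ on $\Gamma_N$ and Proposition~\ref{p:conformal}(c) finish the proof.
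\end{proof}

\section{Stability of one-step methods}\label{s:stability}
The function constructed in Section~\ref{s:exact} changes its sign irregularly. A product of $N$ slowly varying factors is more rigid: on arcs of length $N^{-1/2}$ it behaves like one exponential. This lowers the exponent to $1/2$ in every norm. Localization on this scale is the idea behind the half-plane theorem of Brenner and Thom\'ee~\cite{BrT}; we carry it out on an arbitrary convex contour.

\begin{theorem}\label{t:product}
Let the norm on $\mathbb C^n$ be arbitrary, $V(A)\subseteq K$, $\varrho>0$, and $M\ge1$. Let $\varphi_1,\dots,\varphi_N$ be analytic on $K_\varrho$, with $\norm{\varphi_k}_K\le1$ and $\norm{\varphi_k}_{K_\varrho}\le M$. Then
\begin{equation*}
\norm{\varphi_1(A)\cdots\varphi_N(A)}\le C\sqrt N,
\end{equation*}
where $C$ depends only on $M$ and $D/\varrho$.
\end{theorem}
\begin{proof}
We normalize $\varrho=1$ and put $f=\varphi_1\cdots\varphi_N$. In this proof constants depend on $M$ and $D$. For $N<16M^2$ the estimate follows from Corollary~\ref{c:range}, so let $N\ge16M^2$.

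Let $\Gamma=\partial K_{1/N}$. By Cauchy's estimates, $|\varphi_k'|\le2M$ and $|\varphi_k''|\le8M$ on $K_{1/2}$. Hence $|\varphi_k|\le1+2M/N$ on $\Gamma$, and the product of any subfamily of the $\varphi_k$ is bounded on $\Gamma$ by $e^{2M}$.

\emph{Step 1: a partition of unity.} The curve $\Gamma$ is convex and of class $C^1$, and its length is $L\le\pi(D+2)$. Let $\lambda(s)$ be its periodic parametrization by arc length and $e^{i\theta(s)}$ be the outer normal. The function $\theta$ is Lipschitz, with $0\le\theta'\le N$. We define $r=r(s)>0$ by
\begin{equation}\label{e:r}
r\int_{s-r}^{s+r}(1+\theta')=\frac1{2N}.
\end{equation}
Comparison of nested intervals shows that $|r(s)-r(s')|\le|s-s'|$. Let $\Delta$ be the increment of $\theta$ on $[s-r,s+r]$. Then
\begin{equation}\label{e:r-properties}
r\le\frac1{2\sqrt N},\qquad r\Delta\le\frac1{2N},\qquad\Delta\le1,
\end{equation}
where the last inequality follows from the second one and $\Delta\le2rN$. In particular, $2r<L$.

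Let $\kappa$ be the Hardy--Littlewood maximal function of $1+\theta'$ on $\mathbb R/L\mathbb Z$. By~\eqref{e:r}, $r^{-2}\le4N\kappa$. By the weak type inequality, the set $\{\kappa>t\}$ has measure at most $\min(L,C/t)$. Therefore $\int_0^L\sqrt\kappa\,ds\le C$, and
\begin{equation*}
2<U:=\int_0^L\frac{ds}{r(s)}\le C\sqrt N.
\end{equation*}
We divide $\mathbb R/L\mathbb Z$ by points $s_j$ into $m=\lceil4U\rceil$ intervals with equal integrals of $1/r$. These integrals lie between $1/5$ and $1/4$. Since $|(\ln r)'|\le1/r$, the function $r$ changes at most by the factor $e^{1/4}$ on each interval. So, with $r_j=r(s_j)$,
\begin{equation*}
r_j/7\le|s_{j\pm1}-s_j|\le r_j.
\end{equation*}
Let $\chi_j(s)$ be the continuous piecewise linear function equal to $1$ at $s_j$ and to $0$ at the other division points. Let $\Gamma^j$ be the arc that supports it. Then
\begin{equation*}
f(A)=\frac1{2\pi i}\sum_{j=1}^mT_j,\qquad T_j=\int_{\Gamma^j}\chi_j\,f(\lambda)R_\lambda\,d\lambda.
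\end{equation*}
Since $m\le C\sqrt N$, it suffices to show that $\norm{T_j}\le C$.

\emph{Step 2: the local exponent.} We fix $j$ and write $f=f_1f_2$, where $f_1$ collects the factors with $|\varphi_k(\lambda(s_j))|\ge1/2$. We have $2Mr_j\le1/4$. So on $\Gamma^j$ the factors of $f_1$ are at least $1/4$ in modulus, and the factors of $f_2$ are at most $3/4$. Since the sequence $l^2(3/4)^l$ is bounded, $|f_2|+|f_2'|+|f_2''|\le C$ on $\Gamma^j$.

Let $\tau$ be the value of $f_1'/f_1$ at $\lambda(s_j)$, and let $q=f_1'/f_1-\tau$. On $\Gamma^j$ we have $|q'|\le CN$, and hence $|q|\le CNr_j\le C\sqrt N$. Therefore the functions
\begin{align*}
F_1&=f'-\tau f=f_1(qf_2+f_2'),\\
F_2&=f''-2\tau f'+\tau^2f=f_1\bigl((q^2+q')f_2+2qf_2'+f_2''\bigr)
\end{align*}
satisfy $|F_1|\le C\sqrt N$ and $|F_2|\le CN$ on $\Gamma^j$.

\emph{Step 3: the estimate of $T_j$.} After a rotation and a translation of the plane (and of $A$), we may assume that $\lambda(s_j)=1/N$ and $\theta(s_j)=0$. Then $K$ lies in the half-plane $\Real z\le0$, so $\norm{e^{tA}}\le1$ for $t\ge0$. By~\eqref{e:r-properties}, $\Real\lambda\ge1/(2N)$ on $\Gamma^j$. Thus
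\begin{equation*}
T_j=\int_0^\infty\omega(t)e^{tA}\,dt,\qquad\omega(t)=\int_{\Gamma^j}\chi_j\,f(\lambda)e^{-t\lambda}\,d\lambda,
\end{equation*}
and $|\omega(t)|\le Cr_j$. Since $\Delta\le1$, both the modulus and the total variation (including jumps) of $\eta=\chi_j'(s)/\lambda'(s)$ are at most $C/r_j$. We write $fe^{-t\lambda}=(fe^{-\tau\lambda})e^{-(t-\tau)\lambda}$ and integrate by parts twice:
\begin{equation*}
(t-\tau)^2\omega(t)=\int e^{-t\lambda}\bigl[f\,d\eta+(2\eta F_1+\chi_jF_2)\,d\lambda\bigr].
\end{equation*}
The modulus of the right-hand side is at most $C(1/r_j+\sqrt N+Nr_j)\le C/r_j$. Consequently,
\begin{equation*}
\norm{T_j}\le C\int_{\mathbb R}\min\Bigl\{r_j,\frac1{r_j(t-\Real\tau)^2}\Bigr\}\,dt=4C.\qedhere
\end{equation*}
\end{proof}

A one-step method with a rational stability function $\varphi$ replaces the equation $x'=Ax$ by the recursion $x_k=\varphi(h_kA)x_{k-1}$. Its \emph{stability region} is $\{z:|\varphi(z)|\le1\}$.

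\begin{corollary}\label{c:stability}
Let a compact convex set $K$ lie in the stability region of $\varphi$. Then there is a constant $C$, depending only on $\varphi$ and $K$, such that in any operator norm the inclusion $V(hA)\subseteq K$ implies
\begin{equation*}
\norm{\varphi(hA)^N}\le C\sqrt N,\qquad N\ge1.
\end{equation*}
If also $0\in K$, the same bound holds for $\varphi(h_1A)\cdots\varphi(h_NA)$ with arbitrary steps $0<h_k\le h$.
\end{corollary}
\begin{proof}
Some set $K_\varrho$ contains no poles of $\varphi$. We apply Theorem~\ref{t:product} to the matrix $hA$ and the functions $\varphi_k(z)=\varphi(h_kz/h)$. If $0\in K$, multiplication by $h_k/h$ maps each of the sets $K$ and $K_\varrho$ into itself.
\end{proof}

\begin{example}[{cf.~\cite{Bollobas,CDM}}]
The order $\sqrt N$ cannot be lowered in general. Let $A$ be differentiation on the polynomials of degree $\le N$ with the norm $\sup_\zeta e^{-|\zeta|}|x(\zeta)|$. By Proposition~\ref{p:exp}, $V(A)$ lies in the unit disc. The choice $x(\zeta)=\zeta^N$ gives $\norm{A^N}\ge N!\,(e/N)^N\ge\sqrt{2\pi N}$.
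\end{example}

\begin{remark}
The proofs of the upper estimates in Theorems~\ref{t:poly}, \ref{t:exact}, and~\ref{t:product} use nothing about $A$ except~\eqref{e:exp}. So these estimates hold for elements of any complex Banach algebra with a unit of norm one.
\end{remark}

\section{Approximation of a function of a matrix}\label{s:approx}
We return to the problem of~\cite{FKK}. Let the norm on $\mathbb C^n$ be arbitrary and $V(A)\subseteq K$. We denote by $E_N$ the error of the best uniform approximation of $f$ on $K$ by polynomials of degree $\le N$.

\begin{corollary}
Let $f$ be analytic on $K$ and $p$ be any polynomial of degree $\le N$, where $N\ge1$. Then
\begin{equation*}
\norm{f(A)-p(A)}\le170\,N^{3/4}\Bigl(\norm{f-p}_K+\sum_{k\ge1}2^{3k/4}E_{2^kN}\Bigr).
\end{equation*}
\end{corollary}
\begin{proof}
Let $p_0=p$, and let $p_k$, $k\ge1$, be the best approximant of degree $\le2^kN$. Then $\norm{p_{k+1}-p_k}_K\le2\norm{f-p_k}_K$. The best approximants converge to $f$ uniformly in a neighborhood of $K$~\cite[ch.~IV]{Walsh}. Hence $f(A)-p(A)=\sum_{k\ge0}(p_{k+1}-p_k)(A)$, and Theorem~\ref{t:poly} applies to each term.
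\end{proof}

\begin{corollary}
Let $f$ be analytic on $K_\delta$. Let a rational function $r=u/v$, $\deg u<N$, interpolate $f$ at points $z_1,\dots,z_N\in K$, counted with multiplicity, and let $v$ have no zeros at these points or on the spectrum of $A$. Then for any $b\in\mathbb C^n$,
\begin{equation*}
\norm{f(A)b-r(A)b}\le\frac{\Lambda(K,\delta)}{\sqrt{2\pi}}\cdot\frac{\norm{(vf)^{(N)}}_{K_\delta}}{N!}\,\bigl\lVert\Omega(A)[v(A)]^{-1}b\bigr\rVert,
\end{equation*}
where $\Omega(z)=\prod_{k=1}^N(z-z_k)$.
\end{corollary}
\begin{proof}
The remainder formula in~\cite{FKK} reads $f-r=G\,\Omega/v$, where $G(z)$ is the divided difference $(vf)[z_1,\dots,z_N,z]$. Since $K_\delta$ is convex, the Hermite--Genocchi formula gives $\norm G_{K_\delta}\le\norm{(vf)^{(N)}}_{K_\delta}/N!$. We estimate $G(A)$ by Theorem~\ref{t:exact}.
\end{proof}

The one-sided rational Arnoldi approximation of the impulse response $e^{tA}b$ has the form $r(A)b$, with the eigenvalues of the reduced matrix as nodes, see~\cite{FKK}. So the last corollary estimates its error in any norm, once $K$ is chosen to contain these eigenvalues and $V(A)$.

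\end{document}
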